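# A SHORT PROOF OF THE SEN–SHANNO THEOREM ON AN INTERIOR-POINT PENALTY METHOD FOR MATHEMATICAL PROGRAMS WITH EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short proof of the global convergence theorem of Sen and Shanno. Suppose that the objective is bounded below, the infeasibility is coercive, and the infeasible solutions of the penalty problems satisfy the standard second-order conditions. If the penalty tends to infinity, with sufficiently small increments and warm-start perturbations, then the primal iterates are bounded and all their limit points are first-order points for the $\ell_\infty$ infeasibility. The proof rests on one descent inequality.

## 1. INTRODUCTION

Many models in engineering and economics call for optimizing over the equilibria of a system, and so lead to a *mathematical program with equilibrium constraints* (MPEC). Written as a nonlinear program, an MPEC violates the usual constraint qualifications. A common remedy is to relax the constraints and penalize the relaxation. Sen and Shanno [9] solve the resulting problems with the interior-point method (IPM) of [8]; a related $\ell_1$ method is studied in [1]. The main result of [9], its Theorem 1, says that as the penalty tends to infinity in sufficiently small steps, the iterates approach either a solution or a first-order point of the infeasibility. Boundedness of the iterates is not assumed.

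The only earlier proof that we know is the original one. It compares consecutive solutions in both directions to show that the infeasibility is monotone, and then argues by contradiction with a sequence of descent directions and a uniform margin. Our purpose is to show that one comparison is enough, and that the argument then comes down to two displayed lines. The case distinction on feasibility disappears, as do two of the five assumptions of [9] and half of a third.

The tools are known. We shift the penalty function to make it nonnegative and divide it by the penalty, a device used for sequential quadratic programming in [4] and [3]. Dividing the optimality condition by the penalty and passing to a given limit point is also standard; a recent instance is Theorem 9 of [2]. Minimizing over a small ball in order to follow a local solution goes back to [7], and appears in the local analysis of [9]. What we contribute is their combination into a shorter proof, together with proofs of the two facts about warm starts that [9] cites or asserts.

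Section 2 describes the IPM, section 3 the penalty problems and our assumptions, and section 4 the penalty method. Section 5 contains the proof of the theorem and a discussion of when the penalty does tend to infinity. Section 6 proves the local convergence of the IPM, for which [9] refers to [8].

## 2. THE INTERIOR-POINT METHOD

Consider a problem with twice continuously differentiable data,

$$(1)\qquad \min\ \theta(u)\quad\text{s.t. } c(u)\ge 0 .$$

Let $w$ be the slacks, $y$ the multipliers and $z=(u,w,y)$. We write $A$ for the Jacobian of $c$, $H$ for the Hessian in $u$ of $\theta-y^Tc$, $W$ and $Y$ for the diagonal matrices of $w$ and $y$, and $e$ for the vector of ones. All vector norms are maximum norms. A *KKT point* is a zero of

$$(2)\qquad G(z)=\big(\nabla\theta(u)-A^Ty,\ \ WYe,\ \ c(u)-w\big)$$

with $w,y\ge0$. A *solution* is a KKT point for which $u$ is a local minimizer. A point is *interior* if $w,y>0$.

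The *standard second-order conditions* hold at a KKT point if the active constraint gradients are linearly independent, $w+y>0$, and $H$ is positive definite on the null space of the active gradients. It is classical [7] that $u$ is then a strict local minimizer and that the Jacobian $G'(z)$ is nonsingular.

At an interior point the IPM solves the regularized Newton system

$$(3)\qquad \begin{bmatrix}H&0&-A^T\\0&Y&W\\A&-I&\epsilon I\end{bmatrix}\begin{bmatrix}\Delta u\\ \Delta w\\ \Delta y\end{bmatrix}=-G(z)+\begin{bmatrix}0\\ \mu e\\0\end{bmatrix}.$$

It moves $(u,w)$ by the largest steplength in $(0,1]$ that keeps $w$ at or above $1-\kappa$ times its current value, and moves $y$ by the same rule. With $r=\|G(z)\|$, it obeys two further rules.

**Rule 1:** The parameters $\mu\ge0$, $\epsilon\ge0$ and $\kappa\in(0,1)$ satisfy $\mu/r\to0$, $\epsilon\to0$ and $\kappa\to1$ as $r\to0$, at rates fixed in advance.

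**Rule 2:** The step is taken unmodified whenever $H+A^T(WY^{-1}+\epsilon I)^{-1}A$ is positive definite and the new residual is at most $qr$, where $q\in(0,1)$ is fixed.

These rules describe the local phase of the method of [8] while leaving its particular formulas open, and we take them as our definition of the IPM. We assume nothing about what it does when the tests in rule 2 fail.

## 3. PENALTY METHODS AND MPECs

An MPEC has constraints of the form

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)\le0,$$

along with ordinary equalities and inequalities, possibly in further variables. Following [9], we split each equality into two inequalities and collect all variables in $x\in R^n$. This gives

$$(4)\qquad \min\ f(x)\quad\text{s.t. } h_i(x)\le0,\quad i=1,\dots,m,$$

with twice continuously differentiable data. It is convenient to put $h_0\equiv0$. For $\rho>0$ the penalty problem $P_\rho$ is

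$$(5)\qquad \min\ f(x)+\rho\zeta\quad\text{s.t. } h_i(x)\le\zeta,\quad i=0,\dots,m,$$

which has the form (1) with $u=(x,\zeta)$.

**Definition 1.** *The infeasibility at $x$ is $\nu(x)=\max_{0\le i\le m}h_i(x)$, and $J(x)=\{i: h_i(x)=\nu(x)\}$. We call $x$ a first-order point for $\nu$ if*

$$\max_{i\in J(x)}\nabla h_i(x)^Td\ge0\quad\text{for all } d\in R^n .$$

At a KKT point of $P_\rho$ we have $\nabla f+\sum_i y_i\nabla h_i=0$ and $\sum_i y_i=\rho$. Some constraint is therefore active, so $\zeta=\nu(x)$ and $y$ vanishes outside $J(x)$. Consequently

$$(6)\qquad \nabla f(x)^Td+\rho\max_{i\in J(x)}\nabla h_i(x)^Td\ge0\quad\text{for all } d\in R^n .$$

Put $\phi_\rho=f+\rho\nu$. Then $x$ is a (strict) local minimizer of $\phi_\rho$ exactly when $(x,\nu(x))$ is one for $P_\rho$. Multipliers exist at every such point, because increasing $\zeta$ increases every slack and so the Mangasarian–Fromovitz condition holds.

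**Assumption 1:** $f$ is bounded below.

**Assumption 2:** $\nu(x)\to\infty$ as $\|x\|\to\infty$.

**Assumption 3:** For every $\rho>0$, the solutions of $P_\rho$ with $\zeta>0$ satisfy the standard second-order conditions.

All three are made in section 5 of [9]. We do not need the logarithmic growth condition, the assumption on barrier problems, or the Lipschitz Hessians that are also assumed there.

## 4. THE INTERIOR-POINT PENALTY METHOD

The *interior-point penalty method* (IPPM) of [9], in global mode, begins with a solution $z_0$ of $P_{\rho_0}$ having $\zeta_0>0$. Given a solution $z_k=(x_k,\zeta_k,w_k,y_k)$ of $P_{\rho_k}$, it chooses $\tau_k,\tau_k'>0$ and sets $\rho_{k+1}=\rho_k+\tau_k$. It raises the zero components of $w_k$ and $y_k$ to $\tau_k'$, and applies the IPM to $P_{\rho_{k+1}}$ from this warm start. The limit is $z_{k+1}$.

We need one fact about the IPM.

**Lemma 1.** *Let $\bar z$ be a solution of $P_{\bar\rho}$ satisfying the standard second-order conditions. There is a $\delta>0$ with the following property. If a KKT point $z^*$ of some $P_\rho$ and an interior point $z^0$ both lie within $\delta$ of $\bar z$, then the IPM applied to $P_\rho$ from $z^0$ converges to $z^*$.*

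This is the local convergence that [9] takes from Lemma 9 of [8], with one radius serving all nearby penalties. The warm start in [9] tacitly needs the same uniformity, so we include a proof in section 6.

## 5. GLOBAL CONVERGENCE OF THE IPPM

We first show that, near a solution, a run of the IPM ends no higher on $\phi_\rho$ than it began.

**Lemma 2.** *Let assumption 3 hold, and let $\bar z$ be a solution of $P_{\bar\rho}$ with $\bar\zeta>0$. There is an $\eta>0$ such that, if $|\rho-\bar\rho|<\eta$ and $z^0$ is an interior point within $\eta$ of $\bar z$, then the IPM applied to $P_\rho$ from $z^0$ converges to a solution $z$ with $\zeta>0$ and $\phi_\rho(x)\le\phi_\rho(x^0)$.*

*Proof.* Take a closed ball $B$ centered at $\bar x$ on which $\bar x$ is the only minimizer of $\phi_{\bar\rho}$, and let $x(\rho)$ minimize $\phi_\rho$ over $B$. As $\rho\to\bar\rho$, every limit point of $x(\rho)$ minimizes $\phi_{\bar\rho}$ over $B$, so $x(\rho)\to\bar x$. For $\rho$ near $\bar\rho$, the point $x(\rho)$ is thus inside $B$ and gives a solution $z(\rho)$ of $P_\rho$ with $\zeta>0$. Its multipliers are nonnegative with sum $\rho$. Their limit points are multipliers at $\bar x$, which are unique by linear independence. Hence $z(\rho)\to\bar z$.

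For small $\eta$, Lemma 1 now shows that the IPM converges to $z(\rho)$. Also $x^0\in B$, which gives the inequality. $\square$

We can now prove the main result.

**Theorem 1.** *Let assumptions 1–3 hold. There are thresholds $\eta_k>0$, each determined by $z_k$, such that the IPPM in global mode is well defined when $\tau_k,\tau_k'<\eta_k$ for all $k$. If in addition $\rho_k\to\infty$, then $\{x_k\}$ is bounded and every limit point of $\{x_k\}$ is a first-order point for $\nu$.*

*Under assumptions 1 and 2 alone, the same conclusion holds for any KKT points $z_k$ of $P_{\rho_k}$ such that $\rho_k$ increases to $\infty$ and*

$$(7)\qquad \phi_{\rho_{k+1}}(x_{k+1})\le\phi_{\rho_{k+1}}(x_k)\quad\text{for all } k .$$

*Proof.* The warm start keeps $x_k$ and lies within $\tau_k'$ of $z_k$. So Lemma 2 supplies thresholds under which each step is defined and satisfies (7), and it remains to prove the second statement.

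Add a constant to $f$ so that $f\ge0$, and let $\psi_k=\nu(x_k)+f(x_k)/\rho_k$. Dividing (7) by $\rho_{k+1}$ gives

$$(8)\qquad \nu(x_{k+1})\ \le\ \psi_{k+1}\ \le\ \nu(x_k)+\frac{f(x_k)}{\rho_{k+1}}\ \le\ \psi_k .$$

Thus $\nu(x_k)\le\psi_0$ for all $k$, and $\{x_k\}$ is bounded by assumption 2.

Let $x_k\to\bar x$ along a subsequence. By continuity, $J(x_k)\subseteq J(\bar x)$ for large $k$ in it. For any fixed $d$, (6) then gives

$$0\ \le\ \frac{\nabla f(x_k)^Td}{\rho_k}+\max_{i\in J(\bar x)}\nabla h_i(x_k)^Td\ \longrightarrow\ \max_{i\in J(\bar x)}\nabla h_i(\bar x)^Td .\qquad\square$$

In particular the iterates come arbitrarily close to a first-order point for $\nu$. This is the conclusion of Theorem 1 of [9], and we have not used its proviso that no solution of (4) is approached. Since $\psi_k$ is monotone and $\psi_k-\zeta_k\to0$, the sequence $\zeta_k$ also converges. So either all limit points are feasible, or all are infeasible first-order points.

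Nothing has been lost in the meaning of "sufficiently small". The proof in [9] takes the steps small enough that both (7) and the reverse comparison

$$(9)\qquad \phi_{\rho_k}(x_k)\le\phi_{\rho_k}(x_{k+1})$$

hold. Every run covered there is therefore covered by the second statement of Theorem 1.

**5.1. Growth of the Penalty.** The condition $\rho_k\to\infty$ is a hypothesis, here as in the statement in [9]. It is natural to ask whether small steps are compatible with it. This is not needed for Theorem 1, but Lemma 2 gives a quick answer.

For a solution $z$ with $\zeta>0$, let $\eta(z)$ be the largest number in $(0,1]$ such that every IPPM step from $z$ with $\tau,\tau'<\eta(z)$ yields a solution with $\zeta>0$ and satisfies (7). It exists by Lemma 2.

**Proposition 1.** *Let assumptions 1–3 hold and take $\tau_k=\tau_k'=\eta(z_k)/2$. If $\rho_k\to\bar\rho<\infty$, then $\{z_k\}$ is bounded, and each limit point is a KKT point of $P_{\bar\rho}$ which either has $\zeta=0$ or is not a local minimizer.*

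*Proof.* By (8), $\{x_k\}$ is bounded, and hence so are $\{\zeta_k\}$ and $\{w_k\}$. The multipliers are bounded by $\bar\rho$. Any limit point $\bar z$ is a KKT point of $P_{\bar\rho}$ by continuity. Suppose it is a solution with $\bar\zeta>0$, and take $\eta\le1$ from Lemma 2. Infinitely many $(z_k,\rho_k)$ lie within $\eta/2$ of $(\bar z,\bar\rho)$, and for these $\eta(z_k)\ge\eta/2$. This contradicts $\tau_k\to0$. $\square$

Thus, if assumption 3 is extended to all KKT points with $\zeta>0$, these steps either drive the penalty to infinity or lead to feasible KKT points of (4).

Under assumptions 1–3 alone the method can stall. Take $f(x)=1-\cos x$ and $h_1(x)=x^2-1$. An infeasible critical point of $\phi_\rho$ satisfies $\sin x=-2\rho x$, which forces $|x|>\pi$ and $\rho<1/2$. At such a point $\phi_\rho'''=-\sin x\ne0$, so a local minimizer must have $\phi_\rho''>0$. Hence assumptions 1–3 hold.

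For small $\rho$ there is a solution near $2\pi$. A run which starts there and stays infeasible keeps $\rho_k<1/2$, and remains far from the set $[-1,1]$ of first-order points for $\nu$. The only feasible solution is $x=0$, where $\phi_\rho=0$. A step to this solution satisfies (7) but violates (9), so discarding (9) does enlarge the class of admissible sequences.

## 6. LOCAL CONVERGENCE OF THE IPM

We now prove Lemma 1 by the usual local analysis of primal-dual Newton methods (see [6] and [8]). Write $G_\rho$ for the map (2) of $P_\rho$. The penalty enters $G_\rho$ only as an additive constant, so $G'$ does not depend on $\rho$. This is the reason one radius suffices.

*Proof of Lemma 1.* Let $z^*$ be a KKT point of $P_\rho$ and $z$ an interior point, both within $3\delta$ of $\bar z$, and put $s=\|z-z^*\|$. Below, $o(1)$ denotes quantities tending to $0$ with $\delta$, uniformly in $z$, $z^*$ and $\rho$. Since $G'$ is continuous,

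$$G_\rho(z)=\big(G'(\bar z)+o(1)\big)(z-z^*).$$

As $G'(\bar z)$ is nonsingular, $r$ and $s$ are within constant factors of each other. By rule 1, the matrix in (3) is $G'(\bar z)+o(1)$ and $\mu=o(1)s$. Hence $\Delta z=z^*-z+o(1)s$.

The second block row of (3) gives

$$\frac{\Delta w_i}{w_i}+\frac{\Delta y_i}{y_i}=\frac{\mu}{w_iy_i}-1\ge-1 .$$

By strict complementarity one of $w_i,y_i$ is bounded away from $0$, so its quotient is $o(1)$. Both quotients are therefore at least $-1-o(1)$, and both steplengths are $1-o(1)$. The trial point $z^+$ thus satisfies $\|z^+-z^*\|=o(1)s$, and its residual is $o(1)r$.

It remains to check the matrix in rule 2. We use Debreu's lemma [5]: if a symmetric matrix $H$ is positive definite on the null space of $M$, then $H+\gamma M^TM$ is positive definite for some $\gamma>0$. Let $M$ consist of the rows of $A$ for the constraints active at $\bar z$. Then $H+\gamma M^TM$ is positive definite at $\bar z$, and hence nearby. The diagonal entries of $(WY^{-1}+\epsilon I)^{-1}$ are positive, and for small $\delta$ those of the active constraints exceed $\gamma$. So the matrix in rule 2 is positive definite.

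For small $\delta$ the step is therefore accepted and at least halves the distance to $z^*$. Starting from $z^0$, the iterates stay within $2\delta$ of $z^*$, hence within $3\delta$ of $\bar z$, and converge to $z^*$. $\square$

## 7. CONCLUSION

The global theorem of [9] depends on the inner solver only through the inequality (7). Under assumptions 1 and 2, this inequality bounds the iterates, and once the penalty tends to infinity the optimality condition (6) passes to the limit. Small steps and second-order conditions serve only to make the IPM deliver (7). Any solver which returns a KKT point no worse in $\phi_\rho$ than its starting point has the same guarantee, with penalty increments of any size. This suggests testing (7) directly in an implementation, in place of keeping the increments small.
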